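# "Measure, Fix, Measure Again": The Exact Cost of Repeatedly Measuring Demographic Performance Disparities under Local Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model holder who finds a performance disparity between two groups will change the model and measure again. Juarez and Korolova (2022) showed how to take one such measurement under local differential privacy. We determine the cost of $T$ measurements under one privacy budget $\epsilon$, when each model may depend on the earlier private reports. Suppose that $K$ clients form groups with fractions $p$ and $q$, and that only group membership is protected. We prove that, as $K\to\infty$, the worst-case mean squared errors of every interactive protocol satisfy
$$\sum_{t=1}^T \frac1{\mathrm{MSE}_t}\le(1+o(1))\,4p^2q^2K\sinh^2(\epsilon/2),$$
and that a simple mechanism attains every division of this total. Adaptivity therefore multiplies the optimal MSE by exactly $T$, although each client has only one private bit. A second mechanism also protects all $T$ performance values. For equal groups it is within a factor $2+O(\epsilon)$ of the lower bound, whereas repeating the existing mechanisms gives an MSE quadratic in $T$. We also find the number of clients needed for all $T$ measurements to be accurate at once, including its logarithmic factor.

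## 1 Introduction

Models trained with cross-device federated learning can work better for one demographic group than for another. Detecting this requires group labels, which clients have good reasons to withhold. Juarez and Korolova (2022) proposed that clients perturb their group and their performance under local differential privacy (LDP). They showed that large deployments have enough clients to estimate the resulting *performance gap* accurately.

Their analysis concerns one measurement. In practice, a measurement prompts a fix, and the fix must be measured too. A client's group does not change between models, so all the measurements draw on one privacy budget. Dividing that budget into $T$ parts multiplies the mean squared error (MSE) by about $T^2$.

There is an apparent shortcut. If only the group needs protection, one can collect a single perturbed label from each client and reuse it. For models chosen independently of the labels, this supports exponentially many measurements. However, the aggregator who collects the labels also produces the next model. A model that depends on the labels can have a large gap which those labels do not show.

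We prove that no protocol escapes this problem. The precisions $1/\mathrm{MSE}_t$ of successive measurements add up to at most the precision of a single randomized response. The bound allows biased estimators, any amount of interaction, known group sizes and public performance values.

We then attain the bound by revealing one randomized response gradually and using, in each round, only the new information in it. We also give a mechanism that protects the group and every performance value together. For equal groups and small $\epsilon$, it lowers the MSE of Juarez and Korolova's randomized-response mechanism, repeated $T$ times, by a factor of about $2T$. The lower bound shows that no protocol gains more than about $4T$.

## 2 Background

**Local Differential Privacy (LDP).** In an interactive protocol, the clients and an aggregator write a bounded number of messages on a common transcript. The transcript determines who speaks next. Only a client's own messages may depend on its private input.

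For a partial transcript $\tau$, let $Q_k(\tau\mid x)$ be the product of the conditional probabilities of client $k$'s messages when its input is $x$. For continuous messages we use densities. The probability of $\tau$ is $\prod_k Q_k(\tau\mid x_k)$ times a factor that does not involve the inputs.

**Definition 1 ($\epsilon$-LDP).** A protocol is $\epsilon$-LDP if $Q_k(\tau\mid x)\le e^\epsilon Q_k(\tau\mid x')$ for all clients $k$, partial transcripts $\tau$ and inputs $x,x'$.

**Randomized Response (RR).** On input $g\in\{\pm1\}$, RR (Warner, 1965) outputs $Y=g$ with probability $e^\epsilon/(1+e^\epsilon)$, and $Y=-g$ otherwise. Throughout, we write
$$\eta=\tanh(\epsilon/2),\qquad J=\sinh^2(\epsilon/2)=\frac{(e^\epsilon-1)^2}{4e^\epsilon}.$$
The variable $Y/\eta$ has mean $g$ and variance $1/J$.

## 3 Problem Statement

There are $K$ clients in groups $A$ and $B$ of known sizes $pK$ and $qK$, where $0<p\le q$ and $p+q=1$. We set $g_k=+1$ on $A$ and $g_k=-1$ on $B$. In round $t=1,\dots,T$ a model is deployed, and its performance on client $k$ is $v_k^t\in[-1,1]$.

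**Definition 2 (Performance gap).** The signed gap in round $t$ is
$$\Delta_t=\frac1{pK}\sum_{k\in A}v_k^t-\frac1{qK}\sum_{k\in B}v_k^t ,$$
and the performance gap is $|\Delta_t|$.

The last message of round $t$ is the aggregator's estimate $a_t$ of $|\Delta_t|$. Messages cannot depend on the performance values of later rounds. We consider two guarantees, each covering all $T$ rounds together.

**Definition 3 (Tuple privacy and group privacy).** A protocol is *tuple-private* if it is $\epsilon$-LDP with private inputs $(g_k,v_k^1,\dots,v_k^T)$. It is *group-private* if it is $\epsilon$-LDP with private inputs $g_k$, when each vector $v^t$ is written on the transcript at the start of its round.

For $T=1$, tuple privacy is the guarantee that Juarez and Korolova seek. Group privacy is weaker, because it does not limit what the performance values themselves reveal. Every tuple-private protocol is group-private, so a lower bound for group privacy applies to both.

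**Adversary model.** A *strategy* chooses $v^t$, possibly at random, from $g$, its own earlier choices and the transcript of earlier rounds. Dependence on $g$ does not mean that the aggregator knows the groups: the model runs on client data, which may reflect the group. Dependence on the transcript expresses that the aggregator has seen the reports. A strategy that ignores the messages is *oblivious*.

**Definition 4 (Error).** $\mathrm{MSE}_t$ is the supremum of $\mathbb E(a_t-|\Delta_t|)^2$ over all $g$ with the given group sizes and all strategies. A protocol is *$\alpha$-accurate* if, for every such $g$ and strategy, all $T$ errors are at most $\alpha$ with probability at least $0.99$.

We ask: *how small can these errors be, and how much of them is due to adaptivity?*

## 4 Measuring the Performance Gap Repeatedly

We first show why reusing one RR report fails. Take equal groups, collect the reports $Y_k$, and then deploy a model with
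$$v_k=\frac{g_k-\eta Y_k}{1+\eta}.$$
Then $\mathbb E[v_kY_k]=0$ and $\mathbb E[v_kg_k]=1-\eta$. The usual estimate $\frac{2}{\eta K}\sum_k v_kY_k$ concentrates at zero, while the true gap concentrates at $2(1-\eta)$. Querying a new cohort in each round also fails, since the disparity can be placed on clients who have already answered.

A mechanism should therefore supply an estimate from every client in every round, and that estimate should be unbiased *given the past*. We present two such mechanisms.

**The $\mathcal M_{\rm G}$ mechanism.** The client draws one RR report in secret and prepares a chain of increasingly noisy copies. It releases the noisiest copy first.

> **Algorithm 1: $\mathcal M_{\rm G}$.**
> *Input:* the group $g$, and numbers $j_1,\dots,j_T>0$ with sum $J$.
> 1. Set $J_t=j_1+\dots+j_t$ and $m_t=\sqrt{J_t/(1+J_t)}$, so that $m_T=\eta$.
> 2. Draw $Y_T$ by applying RR to $g$.
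> 3. For $t=T,\dots,2$, set $Y_{t-1}=Y_t$ with probability $\frac12(1+m_{t-1}/m_t)$, and $Y_{t-1}=-Y_t$ otherwise.
> 4. In round $t$, send $Y_t$.

The aggregator computes
$$Z_t=\frac1{j_t}\Big(J_t\frac{Y_t}{m_t}-J_{t-1}\frac{Y_{t-1}}{m_{t-1}}\Big),$$
omitting the second term when $t=1$.

**Theorem 1.** *$\mathcal M_{\rm G}$ is group-private. For either value of $g$, we have $\mathbb E[Z_t\mid Y_1,\dots,Y_{t-1}]=g$ and $\operatorname{Var}Z_t=1/j_t$. The conditional variance of $Z_t$ is at most $(1+e^\epsilon)/j_t$.*

*Proof.* See Appendix A.1.

**The $\mathcal M_{\rm F}$ mechanism.** To protect performance too, the client encodes its tuple as $x_t=v^t$ in group $A$ and $x_t=-(p/q)v^t$ in group $B$. It keeps a private flag that records whether its latest nonzero report was unflipped. It speaks less often while the flag is on. This makes the likelihood of the reports telescope, so privacy losses do not accumulate.

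> **Algorithm 2: $\mathcal M_{\rm F}$.**
> Set $R_t=1+(e^\epsilon-1)\sqrt{t/T}$ and $\pi_t=(R_t-R_{t-1})/(R_t-1)$. Start with the flag off and $W_0=1$. In round $t$:
> 1. Draw $b\in\{\pm1\}$ with mean $x_tW_{t-1}/R_{t-1}$.
> 2. With probability $1-\pi_t/W_{t-1}$, send $Y_t=0$ and keep the flag.
> 3. Otherwise send $Y_t=b$ with probability $R_t/(R_t+1)$, and $Y_t=-b$ with the remaining probability. Set the flag on if $Y_t=b$ and off if not.
> 4. Set $W_t=R_t$ if the flag is on, and $W_t=1$ if it is off.

Here the aggregator computes
$$Z_t=\frac{R_{t-1}(R_t+1)}{R_t-R_{t-1}}\,Y_t .$$

**Theorem 2.** *$\mathcal M_{\rm F}$ is tuple-private. Given $x_t$ and the whole past, including the flag, $Z_t$ has mean $x_t$ and second moment at most $2Te^{2\epsilon}/\eta^2$. Unconditionally, $\mathbb EZ_t^2\le e^\epsilon(e^\epsilon+1)T/J$ under every strategy.*

*Proof.* See Appendix A.2.

## 5 Performance Evaluation

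Let $Z_{k,t}$ be the value computed for client $k$ in round $t$.

**Definition 5 (Estimators).** The aggregator outputs $a_t=|\hat\Delta_t|$, where
$$\hat\Delta^{\rm G}_t=\frac1{2pqK}\sum_k v_k^t\big(Z_{k,t}-(p-q)\big),\qquad \hat\Delta^{\rm F}_t=\frac1{pK}\sum_kZ_{k,t}.$$

**Proposition 3.** *Both estimators $\hat\Delta_t$ are unbiased for $\Delta_t$ under every strategy. For every $K$,*
$$\mathrm{MSE}_t(\mathcal M_{\rm G})\le\frac1{4p^2q^2K\,j_t},\qquad \mathrm{MSE}_t(\mathcal M_{\rm F})\le\frac{e^\epsilon(e^\epsilon+1)\,T}{p^2KJ}.$$

*Proof.* See Appendix A.3.

Our main result is that the first of these bounds cannot be improved.

**Theorem 4.** *Fix $T$, $\epsilon$ and $p$. Every group-private protocol satisfies*
$$\sum_{t=1}^T\frac1{\mathrm{MSE}_t}\le\big(1+O(K^{-1/6})\big)\,4p^2q^2KJ ,$$
*where the implied constant depends only on $T$, $\epsilon$ and $p$. Hence the smallest achievable $\max_t\mathrm{MSE}_t$ is*
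$$(1+o(1))\,\frac{T}{4p^2q^2K\sinh^2(\epsilon/2)} .$$

*Proof.* See Appendix A.4.

The strategy in the proof favors one group very slightly. It places most weight on clients whose earlier reports point to the wrong group, which cancels the value of those reports.

**The cost of adaptivity.** Against oblivious strategies, one reused RR report gives MSE at most $1/(4p^2q^2KJ)$ in every round. This is asymptotically optimal, by Theorem 4 with $T=1$. Adaptivity thus costs exactly a factor $T$, for every budget and every pair of group sizes.

**Comparison of the mechanisms.** For equal groups, the worst-case variance of Juarez and Korolova's mechanism $\mathcal M_{\rm R}$, run with budget $\epsilon/T$, is
$$\frac{4}{K\,r^2(2r-1)^2},\qquad r=\frac{e^{\epsilon/T}}{1+e^{\epsilon/T}}.$$
For small $\epsilon$ this is about $64T^2/(K\epsilon^2)$. The bound for $\mathcal M_{\rm F}$ is about $32T/(K\epsilon^2)$, and the lower bound is about $16T/(K\epsilon^2)$. Table 1 gives values for realistic deployments.

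We use the stated privacy guarantee of $\mathcal M_{\rm R}$, which favors it. Its proof relies on $2e^{\epsilon_1+\epsilon_2}/(1+e^{\epsilon_2})\le e^{\epsilon_1}$, and this fails for $\epsilon_2>0$.

*Table 1: Number of adaptive measurements with guaranteed root-MSE at most $0.01$, for equal groups and $\epsilon=1$, computed from the formulas above.*

| $K$ | $\mathcal M_{\rm R}$ repeated | $\mathcal M_{\rm F}$ (tuple-private) | $\mathcal M_{\rm G}$ (group-private) |
|---|---|---|---|
| $10^7$ | 4 | 6 | 67 |
| $10^8$ | 12 | 67 | 678 |
| $10^9$ | 40 | 671 | 6788 |

**Unbalanced groups.** Theorem 4 shows that the MSE must grow as $1/p^2$ for a small minority, even with public performance values. For all group sizes, $\mathcal M_{\rm F}$ is within a factor $4q^2e^\epsilon(e^\epsilon+1)$ of the asymptotic lower bound.

**Precision relative to the number of clients.** Theorem 4 keeps $T$ fixed. The next result lets $T$ grow with $K$ and requires all measurements to be accurate at once.

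**Theorem 5.** *There are absolute constants $c,C,C_0>0$ with the following property. Let $p=q=\frac12$, $\epsilon\le1$, $S=K\epsilon^2/T$ and $\lambda=\ln\min\{T,S\}$. Assume $\min\{T,S\}\ge C_0$.*

1. *No group-private protocol is $c\sqrt{\lambda/S}$-accurate.*
2. *If $S\ge\ln T$, some group-private protocol is $C\sqrt{\lambda/S}$-accurate.*
3. *Some tuple-private protocol is $C\sqrt{(\ln T)/S}$-accurate.*

*Proof.* See Appendices A.5 and A.6.

In this range, the number of clients needed for accuracy $\alpha$ under group privacy is
$$K=\Theta\!\left(\frac{T\,\ln\min\{T,1/\alpha\}}{\epsilon^2\alpha^2}\right).$$
The logarithm from a union bound over rounds is necessary at first, but it stops growing once $T$ exceeds a power of $1/\alpha$. Until then, protecting the performance values costs only a constant factor.

By Hoeffding's inequality, one reused RR report needs only $O(\ln T/(\epsilon^2\alpha^2))$ clients against oblivious strategies. The separation in $T$ is exponential.

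## 6 Related Work

Juarez and Korolova (2022) posed the problem of measuring the performance gap under LDP. Raab et al. (2025) study further mechanisms for group means with private groups and values. Group-only privacy is used by Mozannar et al. (2020) for fair learning and by Friedberg and Rogers (2023) for testing. RR also appears in a deployed fairness measurement system (Osoba et al., 2026). Ajarra and Basu (2026) and Godinot et al. (2026) study audits of changing or deceptive models. To our knowledge, the optimal error for adaptively repeated measurements under one local budget was not known.

When all $T$ values are private, an MSE of order $T/(K\epsilon^2)$ is known to be necessary for $\epsilon\le1$, even without adaptivity (Duchi et al., 2018; Duchi and Rogers, 2019). Those bounds rely on each client having $T$ secrets. Ours holds with one secret, where the non-adaptive MSE does not grow with $T$.

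Bassily (2019) answers adaptive queries about a distribution using fresh cohorts. That does not measure a fixed population on which the model can treat cohorts differently. Bun et al. (2018) and Ohrimenko et al. (2022) obtain square-root composition under pure LDP by correlating randomized responses, the latter online. $\mathcal M_{\rm F}$ shares that aim, and it remains exactly unbiased when the inputs depend on earlier outputs.

Bun et al. (2017) separate online from adaptive queries in central differential privacy, using a task that one RR vector solves only in the non-adaptive case. This is the closest precedent for our separation. Adaptive data analysis (Dwork et al., 2015) protects a holdout set by hiding it from the analyst, whereas our aggregator sees every report.

The chain in $\mathcal M_{\rm G}$ is the known technique of gradual release (Xiao et al., 2009; Koufogiannis et al., 2016; Pan, 2024). We add the conditionally unbiased estimator and the proof of its optimality. That estimator is an analogue, for one bit, of Gaussian data fission (Leiner et al., 2021).

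The proof of Theorem 4 combines the ideas of the Chapman–Robbins (1951) and van Trees (Gill and Levit, 1995) inequalities. The protocol for Theorem 5(2) follows the predict-and-update pattern of Hardt and Rothblum (2010).

## 7 Discussion and Conclusion

When the party that changes the model also sees the reports, a population offers a fixed total measurement precision. That total can be divided among rounds without loss, but it cannot be reused.

Our lower bounds are worst-case statements. They do not say that ordinary retraining will conceal a gap, and they do not cover an auditor whose reports cannot influence later models. Two constants also remain undetermined: the optimal MSE constant under tuple privacy, and the leading constant in Theorem 5.

## References

- A. Ajarra and D. Basu. Auditing fairness under model updates: Fundamental complexity and property-preserving updates. arXiv:2601.05909, 2026.
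- R. Bassily. Linear queries estimation with local differential privacy. *AISTATS*, 2019.
- M. Bun, J. Nelson, and U. Stemmer. Heavy hitters and the structure of local privacy. *PODS*, 2018.
- M. Bun, T. Steinke, and J. Ullman. Make up your mind: The price of online queries in differential privacy. *SODA*, 2017.
- D. Chapman and H. Robbins. Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.*, 1951.
- J. Duchi, M. Jordan, and M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.
- J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. *COLT*, 2019.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.
- R. Friedberg and R. Rogers. Privacy aware experimentation over sensitive groups: A general chi square approach. *PMLR* 214, 2023.
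- R. Gill and B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- A. Godinot, S. Azogagh, J. Ferry, and S. Gambs. Manipulation-proof oblivious audits against deceptive model providers. arXiv:2608.04365, 2026.
- M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- M. Juarez and A. Korolova. "You can't fix what you can't measure": Privately measuring demographic performance disparities in federated learning. arXiv:2206.12183, 2022.
- F. Koufogiannis, S. Han, and G. Pappas. Gradual release of sensitive data under differential privacy. *J. Privacy and Confidentiality*, 2016.
- J. Leiner, B. Duan, L. Wasserman, and A. Ramdas. Data fission: Splitting a single data point. arXiv:2112.11079, 2021.
- H. Mozannar, M. Ohannessian, and N. Srebro. Fair learning with private demographic data. *ICML*, 2020.
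- O. Ohrimenko, A. Wirth, and H. Wu. Randomize the future: Asymptotically optimal locally private frequency estimation protocol for longitudinal data. *PODS*, 2022.
- O. Osoba, Y. He, S. Badrinarayanan, V. Mithal, S. Jain, and N. Pillai. Productionized fairness measurement under privacy constraints. arXiv:2606.27558, 2026.
- M. Pan. Randomized response with gradual release of privacy budget. arXiv preprint, 2024.
- R. Raab, A. Bohr, K. Klede, B. Gmeiner, and B. Eskofier. Estimating group means under local differential privacy. *PoPETs*, 2025(4):236–274.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- S. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *JASA*, 1965.
- X. Xiao, Y. Tao, and M. Chen. Optimal random perturbation at multiple privacy levels. *PVLDB*, 2009.

## Appendix A. Proofs

We write $\|X\|_r=(\mathbb E|X|^r)^{1/r}$. If $L\in[e^{-u},e^u]$ has mean one, then expanding $\mathbb E(e^u-L)(L-e^{-u})\ge0$ gives
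$$\mathbb E(L-1)^2\le4\sinh^2(u/2).\tag{1}$$

### A.1 Proof of Theorem 1

The reports are a post-processing of $Y_T$, which proves privacy.

Fix $g$ and let $X_t=Y_t/m_t$. Step 3 gives $\mathbb E[X_{t-1}\mid X_t]=X_t$. Hence
$$\mathbb EX_t=g,\qquad \operatorname{Var}X_t=m_t^{-2}-1=\frac1{J_t},\qquad \operatorname{Cov}(X_{t-1},X_t)=\frac1{J_t}.$$
This settles the case $t=1$. For $t\ge2$ it gives $\mathbb EZ_t=g$ and
$$\operatorname{Cov}(Z_t,X_{t-1})=0,\qquad \operatorname{Var}Z_t=\frac{J_t-2J_{t-1}+J_{t-1}}{j_t^2}=\frac1{j_t}.$$

A reversed Markov chain is Markov, so the law of $Z_t$ given $Y_1,\dots,Y_{t-1}$ depends only on $Y_{t-1}$. Since $Y_{t-1}$ takes two values, the conditional mean of $Z_t$ is an affine function of $X_{t-1}$. The zero covariance makes this function constant, so it equals $g$.

Each value of $Y_{t-1}$ has probability at least $(1-\eta)/2=1/(1+e^\epsilon)$. The conditional variance is therefore at most $(1+e^\epsilon)\operatorname{Var}Z_t$. ∎

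### A.2 Proof of Theorem 2

Define the input-independent weights
$$w_t(0)=\frac{R_{t-1}-1}{R_t-1},\qquad w_t(\pm1)=\frac{\pi_t}{R_t+1}.$$
We claim that, given the past and $b$,
$$\Pr[Y_t=y]=w_t(y)\,\frac{W_t}{W_{t-1}},\tag{2}$$
where $W_t$ is the value that results from sending $y$. For $y=\pm1$ this is step 3. For $y=0$ it follows from $1-\pi_t=w_t(0)$ when the flag is off, and from $1-\pi_t/R_{t-1}=w_t(0)R_t/R_{t-1}$ when it is on.

*Privacy.* Generate each $b$ by thresholding an independent uniform variable, and condition on these variables. The flags are then determined by the inputs and the reports. By (2), the reports $y_1,\dots,y_t$ have probability $W_t\prod_{s\le t}w_s(y_s)$, where $1\le W_t\le e^\epsilon$. After averaging over the uniform variables, the probability lies between $\prod_sw_s(y_s)$ and $e^\epsilon\prod_sw_s(y_s)$ for every input sequence. This is tuple privacy.

*Mean.* Given $x_t$ and the past, the mean of $Y_t$ is
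$$\frac{\pi_t}{W_{t-1}}\cdot\frac{R_t-1}{R_t+1}\cdot\frac{x_tW_{t-1}}{R_{t-1}}=\frac{R_t-R_{t-1}}{R_{t-1}(R_t+1)}\,x_t .$$

*Second moment.* The conditional second moment of $Z_t$ is
$$\frac1{W_{t-1}}\cdot\frac{R_{t-1}^2(R_t+1)^2}{(R_t-1)(R_t-R_{t-1})}.$$
Since $t-\sqrt{t(t-1)}\ge\frac12$, we have $(R_t-1)(R_t-R_{t-1})\ge(e^\epsilon-1)^2/(2T)$. This gives the conditional bound.

A direct calculation gives $\sum_yw_t(y)=(R_{t-1}+1)/(R_t+1)$. By (2) and induction, $\mathbb E[1/W_t]=2/(R_t+1)$, however the inputs are chosen. As $R^2/(R+1)$ is increasing,
$$\mathbb EZ_t^2\le\frac{4Te^{2\epsilon}(e^\epsilon+1)}{(e^\epsilon-1)^2}=\frac{e^\epsilon(e^\epsilon+1)T}J.\qquad∎$$

### A.3 Proof of Proposition 3

The quantity $(g_k-(p-q))/(2pq)$ equals $1/p$ on $A$ and $-1/q$ on $B$. Thus
$$\hat\Delta^{\rm G}_t-\Delta_t=\frac1{2pqK}\sum_kv_k^t(Z_{k,t}-g_k),\qquad\hat\Delta^{\rm F}_t-\Delta_t=\frac1{pK}\sum_k(Z_{k,t}-x_{k,t}).$$
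Condition on $g$, the strategy's randomness, all earlier reports and, for $\mathcal M_{\rm F}$, the flags. Then $v^t$ is fixed and the summands are independent. They are centered by Theorems 1 and 2.

The cross terms therefore vanish. Using $|v_k^t|\le1$ and the unconditional moment bounds gives the claimed bounds for the signed errors. Taking absolute values of $\hat\Delta_t$ and $\Delta_t$ cannot increase the error. ∎

### A.4 Proof of Theorem 4

Implied constants depend only on $T,\epsilon,p$. We take $K$ large and clip each $a_t$ to $[0,2]$. It suffices to bound the errors for one random $g$ and one strategy.

**Step 1: the strategy.** Draw $g$ uniformly among the vectors with the given group sizes. Let $h=K^{-1/3}$, and draw $\theta_1,\dots,\theta_T$ independently with density
$$f(\theta)=\tfrac2h\sin^2\!\big(\pi(\theta-h)/h\big)\quad\text{on }[h,2h].$$
This density vanishes at both endpoints, and $\|f'(\theta)/f(\theta)\|_2=2\pi/h$. The *history* consists of the transcript and the $\theta$'s used so far. The protocol does not see the $\theta$'s.

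For $s=\pm1$, let $\ell_k(s)$ be $Q_k(\tau\mid s)$ multiplied by the conditional probabilities of client $k$'s performance values so far, computed as if $g_k=s$. Let $\kappa(+1)=q/p$ and $\kappa(-1)=p/q$. At the start of round $t$, set
$$b_k(s)=s\left(\frac{\ell_k(-s)}{\ell_k(s)}+\kappa(s)\right),$$
and draw the values $v_k^t\in\{\pm1\}$ independently with
$$\Pr[v_k^t=v]=\tfrac12\big(1+\theta_t\,v\,b_k(g_k)\big).$$

Write $L_k=\ell_k(-g_k)/\ell_k(g_k)$. By privacy, the messages contribute a factor in $[e^{-\epsilon},e^\epsilon]$ to $L_k$. As long as $|\ln L_k|\le\epsilon+1$, each performance value contributes a factor $1+O(h)$. By induction, $|\ln L_k|\le\epsilon+O(h)$ at all times, so the strategy is well defined.

**Step 2: likelihood ratios.** The process makes sense for every $g\in\{\pm1\}^K$. The density of the history is $\prod_k\ell_k(g_k)$ times a factor free of $g$. Given $g$, the product $\prod_{k\in I}L_k$ is therefore a likelihood ratio for every set $I$ of clients, and so it is a martingale of mean one. This has three consequences.

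(a) For $i\ne j$, the increments of $L_i$ and $L_j$ over the same interval are conditionally uncorrelated.

(b) By (1), $\mathbb E(L_k-1)^2\le4J+O(h)$ at the end of the protocol.

(c) For $G\in\{A,B\}$, the sum $U_G=\sum_{k\in G}(L_k-1)$ satisfies $\|U_G\|_4=O(\sqrt K)$ at any fixed time.

To see (c), expand the product to get $\mathbb E\prod_{k\in G}(1+z(L_k-1))=1$ for every real $z$. Take $z=\pm K^{-1/2}$ and use $1+x\ge e^{x-x^2}$ for $|x|\le\frac12$. This gives $\mathbb Ee^{\pm U_G/\sqrt K}=O(1)$.

**Step 3: a variable correlated with the error.** Fix a round and drop the index $t$. Let $L_k$, $L_k'$ and $L_k''$ be the likelihood ratio at the start of the round, after $v$ is drawn, and at the end of the round. Write $\kappa_k=\kappa(g_k)$ and $b_k=g_k(L_k+\kappa_k)$. Define
$$F=\Delta-a,\qquad\omega_{ij}=\frac{v_i}{qK}-\frac{v_j}{pK},$$
$$\Psi=\sum_{i\in A,\,j\in B}\big(\omega_{ij}L_i''L_j''-\omega_{ji}\big),\qquad\Xi=\frac{f'(\theta)}{f(\theta)}+\sum_k\frac{v_kb_k}{1+\theta v_kb_k}.$$

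Consider the joint density of $g$ and the history through this round. Its logarithmic derivative in the current $\theta$ is $\Xi$. With the other variables fixed, $F$ does not depend on $\theta$. Integrating in $\theta$ gives $\mathbb E[F\Xi]=0$.

For $i\in A$ and $j\in B$, let $g^{ij}$ be $g$ with these two clients exchanged. With the history fixed, this exchange multiplies the joint density by $L_i''L_j''$. Substituting $g^{ij}$ for $g$ and then swapping the names $i$ and $j$ gives
$$\mathbb E\sum_{i\in A,j\in B}\omega_{ij}L_i''L_j''F(g)=\mathbb E\sum_{i\in A,j\in B}\omega_{ji}F(g^{ij}).$$
We also have
$$F(g)-F(g^{ij})=\frac{v_i-v_j}{pqK},\qquad-\omega_{ji}(v_i-v_j)=\frac{1-v_iv_j}{pqK}.$$
Given $g$, $\theta$ and the past, the mean of $v_iv_j$ is $\theta^2b_ib_j\le0$. There are $pqK^2$ pairs, so
$$\mathbb E[F(\Psi-\Xi)]=\mathbb E\sum_{i\in A,j\in B}\frac{1-v_iv_j}{(pqK)^2}\ge\frac1{pq}.\tag{3}$$

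**Step 4: the earlier reports cancel.** Let $D_k=L_k''-L_k'$ and $V_G=\sum_{k\in G}v_kL_k''$. Let $U_G''$ be the value of $U_G$ at the end of the round. Expanding $\Psi$ gives
$$\Psi-\Xi=\sum_kg_kv_kD_k+\sum_k\zeta_k+\frac{V_AU_B''}{qK}-\frac{V_BU_A''}{pK}-\frac{f'(\theta)}{f(\theta)},\tag{4}$$
where
$$\zeta_k=g_kv_k(L_k'+\kappa_k)-\frac{v_kb_k}{1+\theta v_kb_k}.$$
We show that every term of (4) after the first has $2$-norm $O(K^{1/3})$. This is already known for the last term.

Since $L_k\,b_k(-g_k)=-b_k/\kappa_k$, we have $L_k'=(L_k-\theta v_kb_k/\kappa_k)/(1+\theta v_kb_k)$. Therefore
$$\zeta_k=\frac{\theta\,(\kappa_k-\kappa_k^{-1})(L_k+\kappa_k)}{1+\theta v_kb_k}.$$
Given $g$, $\theta$ and the past, the $\zeta_k$ are independent and of size $O(h)$, and $1/(1+\theta v_kb_k)$ has mean one. Moreover $\sum_k(\kappa_k-\kappa_k^{-1})(1+\kappa_k)=0$, because the two groups contribute $\pm K(q/p-p/q)$. The conditional mean of $\sum_k\zeta_k$ is thus $\theta(q/p-p/q)(U_A-U_B)$, evaluated at the start of the round. By (c), $\|\sum_k\zeta_k\|_2=O(h\sqrt K)$.

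Next, write
$$V_G=\sum_{k\in G}v_kL_k+\sum_{k\in G}v_k(L_k'-L_k)+\sum_{k\in G}v_kD_k.$$
The first sum has conditional mean $O(hK)$ and conditional variance $O(K)$. The second is always $O(hK)$. The third has second moment $O(K)$ by (a). So $\|V_G\|_2=O(hK)$, and $|V_G|=O(K)$ then gives $\|V_G\|_4=O(K\sqrt h)$. By (c) and Hölder's inequality, the two product terms in (4) have $2$-norm $O(\sqrt{hK})=O(K^{1/3})$.

By (a), the first term of (4) has second moment $\sum_k\mathbb ED_k^2$, which is $O(K)$. Hence
$$\|\Psi-\Xi\|_2^2\le\sum_k\mathbb ED_k^2+O(K^{5/6}).\tag{5}$$

**Step 5: summing over rounds.** For each $k$, the variables $D_k$ of different rounds are disjoint increments of one martingale. By (b), their second moments sum to at most $4J+O(h)$. Applying Cauchy–Schwarz to (3) and using (5), we obtain
$$\sum_{t=1}^T\frac1{\|F_t\|_2^2}\le4p^2q^2KJ+O(K^{5/6}).\tag{6}$$

It remains to replace $\Delta_t$ by $|\Delta_t|$. Given $g$, $\theta_t$ and the past, the mean of $\Delta_t$ is at least $\theta_t(q/p+p/q)\ge2h$. Hoeffding's inequality gives $\Pr[\Delta_t<0]\le e^{-2pqK^{1/3}}$. Therefore
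$$\sqrt{\mathrm{MSE}_t}\ge\|F_t\|_2-4e^{-pqK^{1/3}}.$$
By (6), $\|F_t\|_2=\Omega(K^{-1/2})$, so the correction is negligible. This proves the first statement.

The second statement follows from the first and from Proposition 3 with $j_t=J/T$. ∎

### A.5 Proof of Theorem 5, part 1

Set
$$\alpha=c\sqrt{\lambda/S},\qquad\gamma=50\alpha,\qquad N=e^{\lambda/2},\qquad\rho=N/T.$$
We first choose $c$ small and then $C_0$ large. For large $C_0$ we have $\rho\le\frac12$ and $\gamma\le\frac14$. Also $N\gamma^2\le2500c^2(\ln S)/\sqrt S$ is as small as we wish.

**The strategy.** Form $n=K/2$ pairs of clients. Pair $i$ has groups $(s_i,-s_i)$, where the $s_i$ are independent uniform signs. In each round, independently, let $\theta_t=\gamma$ with probability $\rho$, and $\theta_t=0$ otherwise.

Let $H_t$ consist of the transcript and the $\theta$'s through round $t$, and let $\mu_i^t=\mathbb E[s_i\mid H_t]$. In round $t$, pair $i$ receives the performance values $(u_i,0)$, where the $u_i\in\{\pm1\}$ are drawn independently with
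$$\Pr[u_i=u]=\tfrac12\big(1+\theta_tu(s_i-\mu_i^{t-1})\big).$$
Then $\Delta_t=\frac1n\sum_is_iu_i$.

The likelihood factors over the pairs, so the $s_i$ remain independent given the history. The posterior odds against the true $s_i$ are $\Lambda_i\Gamma_i$. Here $\Lambda_i\in[e^{-2\epsilon},e^{2\epsilon}]$ is the likelihood ratio of the pair's messages, and $\Gamma_i$ is that of its performance values. Given $s$, both are martingales of mean one, and
$$\mu_i=-s_i\tanh\!\big(\tfrac12\ln(\Lambda_i\Gamma_i)\big).\tag{7}$$

**The groups remain uncertain.** Round $t$ multiplies $\Gamma_i$ by a factor with mean one that lies within $4\theta_t$ of one. At the end, therefore, $\mathbb E(\Gamma_i-1)^2\le e^{16N\gamma^2}-1$. For large $C_0$, Chebyshev's inequality gives $|\Gamma_i-1|\le0.01$ with probability at least $0.99$. By (7),
$$\mathbb E(\mu_i^T)^2\le\tanh^2(1.01)+0.01<0.6.$$
The process $\Phi_t=\frac1n\sum_i(\mu_i^t)^2$ is a submartingale. By Doob's inequality, with probability at least $\frac13$ we have $\Phi_t<0.9$ for all $t$.

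**Most rounds reveal little.** Let
$$d_t=\mathbb E\Big[\sum_i(\mu_i^t-\mu_i^{t-1})^2\;\Big|\;H_{t-1},\ \theta_t=0\Big].$$
When $\theta_t=0$, the factor $\Gamma_i$ does not change, and (7) gives $|\mu_i^t-\mu_i^{t-1}|\le\frac{e^2}2|\Lambda_i^t-\Lambda_i^{t-1}|$. Martingale increments are orthogonal, so (1) and $\rho\le\frac12$ give $\mathbb E\sum_td_t\le C_1K\epsilon^2$ for an absolute constant $C_1$.

By Markov's inequality, with probability at least $\frac{11}{12}$ at least half of the rounds have $d_t\le24C_1S$. Choose $c$ so that $24C_1S\gamma^2\le\lambda/4$. Call round $t$ *exposed* if $\Phi_{t-1}<0.9$ and $\gamma^2d_t\le\lambda/4$. This property is determined by $H_{t-1}$. With probability at least $\frac13-\frac1{12}=\frac14$, at least $T/2$ rounds are exposed.

**The error in an exposed round.** Given $H_{t-1}$, let $P_0$ and $P_1$ be the laws of round $t$'s transcript when $\theta_t=0$ and $\theta_t=\gamma$. Let $\delta_i$ be the change in $\mu_i$ computed under $\theta_t=0$. Independence of the posterior gives
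$$\frac{dP_1}{dP_0}=\prod_i(1+\gamma u_i\delta_i).$$
Under $\theta_t=0$ we have $\mathbb E[u_i\delta_i]=\mathbb E[u_i(s_i-\mu_i^{t-1})]=0$. Using $-\ln(1+x)\le-x+x^2$ for $|x|\le\frac12$, we get $\mathrm{KL}(P_0\|P_1)\le\gamma^2d_t$.

The Bretagnolle–Huber inequality states that $P_0(E)+P_1(E^c)\ge\frac12e^{-\mathrm{KL}(P_0\|P_1)}$ for every event $E$ (Tsybakov, 2009, Lemma 2.6). Say that the aggregator *errs* in round $t$ if $\theta_t=0$ and $a_t>2\alpha$, or if $\theta_t=\gamma$ and $a_t\le2\alpha$. This event is determined by $H_t$. In an exposed round, its conditional probability is at least
$$\tfrac\rho2e^{-\lambda/4}=\frac{\sqrt N}{2T}.$$
Hence the probability that at least $T/2$ rounds are exposed and the aggregator errs in none of them is at most $e^{-\sqrt N/4}$.

Given $H_{t-1}$ and $\theta_t$, the products $s_iu_i$ are independent, and $\Delta_t$ has mean $\theta_t(1-\Phi_{t-1})$. In an exposed round this mean is $0$ if $\theta_t=0$, and at least $5\alpha$ if $\theta_t=\gamma$. By Hoeffding's inequality, every $\Delta_t$ is within $\alpha$ of its conditional mean, except with probability
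$$2Te^{-n\alpha^2/2}\le2Te^{-c^2T/4}.$$
Outside this event, erring in an exposed round implies $\big|a_t-|\Delta_t|\big|>\alpha$.

The protocol therefore fails with probability at least $\frac14-e^{-\sqrt N/4}-2Te^{-c^2T/4}$. This exceeds $0.01$ for large $C_0$. ∎

### A.6 Proof of Theorem 5, parts 2 and 3

Run either mechanism with $M$ steps in place of $T$ rounds, so that one round can use several steps. For $\mathcal M_{\rm G}$, give each step the share $J/M$. Privacy is unchanged.

Each step estimates $\Delta_t/2=\langle g,v^t\rangle/K$. By Theorems 1 and 2, the estimate is conditionally unbiased, with conditional variance at most $C_2M/(K\epsilon^2)$ for an absolute constant $C_2\ge1$. Let
$$\sigma=2\sqrt{C_2M/(K\epsilon^2)}.$$
By Chebyshev's inequality, each step is within $\sigma$ of $\Delta_t/2$ with conditional probability at least $\frac34$. By the Azuma–Hoeffding inequality, the median of $m$ steps is within $\sigma$ except with conditional probability $e^{-m/8}$. Call such a median *good*.

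Using $\lceil8\ln(100T)\rceil$ steps of $\mathcal M_{\rm F}$ per round proves part 3. It also proves part 2 when $T\le S$.

Now suppose $\ln T\le S<T$. Use $\mathcal M_{\rm G}$ with $M=\lceil C_3T\ln S\rceil$ for a large absolute constant $C_3$. Then $\sigma=O(\sqrt{\lambda/S})$ and $\sigma^{-2}\le S$. The aggregator keeps a vector $\hat g\in\mathbb R^K$, initially zero. In round $t$ it proceeds as follows.

1. Predict $y=\langle\hat g,v^t\rangle/K$. Take a *short* median $z$ of $\lceil8\ln(600S)\rceil$ steps.
2. If $|z-y|\le4\sigma$, output $2|y|$.
3. Otherwise take a *long* median $z'$ of $\lceil8\ln(300T)\rceil$ steps, and output $2|z'|$. If also $|z'-y|>2\sigma$, add $\sigma\operatorname{sign}(z'-y)\,v^t$ to $\hat g$.

If the steps run out, it outputs zero from then on. Call a round *mispredicted* if $|y-\Delta_t/2|>5\sigma$. This is determined before the round's medians are taken. Among completed medians, each of the following events fails with probability at most $1/300$:

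- All long medians are good (by a union bound).
- The short medians of the first $\lfloor S\rfloor+1$ mispredicted rounds are good (by a union bound).
- At most $T/(2S)$ short medians are not good (by Markov's inequality).

Assume that all three events hold. At an update, $\operatorname{sign}(z'-y)(\Delta_t/2-y)>\sigma$. The potential $\|g-\hat g\|^2/K$ therefore falls by at least $2\sigma^2-\sigma^2$. It starts at one, so there are at most $\sigma^{-2}\le S$ updates.

If a good short median leads to step 3, then $|\Delta_t/2-y|>3\sigma$, and the long median produces an update. So at most $S+T/(2S)+1$ long medians are started. The number of steps requested is
$$O\big(T\ln S+(S+T/S)\ln T\big)=O(T\ln S).$$
Here we used $\ln T\le S$, together with $S\ln T\le T\ln S$ for $e\le S\le T$. The implied constant does not depend on $C_3$, so for large $C_3$ the steps never run out.

A mispredicted round with a good short median reaches step 3 and produces an update. There are thus at most $S$ mispredicted rounds, and each is answered with a good long median. Every other round is answered with a good long median or with a prediction within $5\sigma$ of $\Delta_t/2$. All errors are at most $10\sigma=O(\sqrt{\lambda/S})$. ∎
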